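# Uniform reliability tests without stationarity: sharp rates for the Wiener approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform reliability tests compare the cumulative deviations from reliability with a time-changed Wiener process. For unit lead time, Bröcker justified this comparison by a limit theorem for stationary ergodic data. We replace the limit theorem by an inequality that needs no stationarity, ergodicity or mixing. For $n$ observations with $q>2$ moments, and under a mild condition on the spread of the forecasts, the error in the supremum norm is at most of order $\sqrt{\Delta\log(1/\Delta)}+n^{1/q-1/2}\log^3n$. Here $\Delta$ is the expected distance between the accumulated conditional variance and the time change. The first term is optimal, including its logarithm, and the second is optimal up to the logarithm. For probability and quantile forecasts we also construct a test whose null distribution is universal up to an explicit error, however the forecasts depend on the past.

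## 1 Introduction

A forecasting system is reliable if its errors have mean zero given what the forecaster knew. To test this over the whole range of forecast values, one adds up the errors of all forecasts below a threshold and lets the threshold vary. The main theorem of Bröcker (2020) says that, for unit lead time, the resulting process converges to a time-changed Wiener process. It assumes stationarity, ergodicity, more than four moments, and a conditional density for the forecasts. Its proof builds on Koul and Stute (1999), and a related limit theorem for non-stationary data is due to Escanciano (2007). These theorems give no error bound for a finite archive.

The aim of this paper is to find that bound. The obstacle is that the errors form a martingale when ordered by time, whereas the test orders them by forecast value, and the forecasts may react to earlier errors.

When the order is fixed in advance, optimal approximations for independent errors go back to Komlós, Major and Tusnády (1975, 1976). For martingales in their time order, Skorokhod embedding gives rates no faster than $n^{-1/4}$ (see Hall and Heyde, 1980).

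Two recent results allow an adaptive order. Cattaneo, Masini and Underwood (2025) couple vector martingales with Gaussian vectors; see also their higher-order coupling (2026). For bounded errors, a direct application of their Corollary 2.2 to a grid of thresholds gives $\Delta^{1/4}+n^{-1/10}$, up to logarithms. We obtain $\Delta^{1/2}+n^{-1/2}$. Su and Sun (2026) prove sharp martingale bounds for probabilities of rectangles. These cover the distribution of the maximum over a grid, with fewer logarithms than ours in the term in $n$, but they do not approximate the path.

Section 2 fixes the notation, and Section 3 describes the bound and the new test. Section 4 gives examples, two of which show that the bound is sharp. Power is treated in Section 5, and Section 6 concludes. Precise statements and proofs are in Appendix A.

## 2 Reliability and the variance profile

Let $Y_k$ be the verifications and $f_k$ the real-valued forecasts. Put $\phi_k=Y_k-f_k$ for probability and mean forecasts, and $\phi_k=\mathbf 1\{Y_k\le f_k\}-\alpha$ for quantile forecasts of level $\alpha$. Let $(\mathcal F_k)$ be a filtration such that $\phi_k$ and $f_{k+1}$ are $\mathcal F_k$-measurable. Reliability at unit lead time is the hypothesis
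$$
\mathbb E(\phi_k\mid\mathcal F_{k-1})=0\qquad\text{for all }k\ge1. \tag{1}
$$
Write $\sigma_k^2=\mathbb E(\phi_k^2\mid\mathcal F_{k-1})$. For probability and quantile forecasts, (1) implies
$$
\sigma_k^2=f_k(1-f_k)\qquad\text{and}\qquad\sigma_k^2=\alpha(1-\alpha), \tag{2}
$$
respectively. The cumulative deviations and their *variance profile* are
$$
\mathbf U_n(\zeta)=\frac1{\sqrt n}\sum_{k=1}^n\phi_k\mathbf 1\{f_k\le\zeta\},
\qquad
G_n(\zeta)=\frac1n\sum_{k=1}^n\sigma_k^2\mathbf 1\{f_k\le\zeta\}.
$$
For a deterministic non-decreasing function $G$, set
$$
\Delta_n=\mathbb E\sup_\zeta|G_n(\zeta)-G(\zeta)|.
$$

Hypothesis (1) alone does not control $\mathbf U_n$, as the familiar bisection example shows (see Rakhlin, Sridharan and Tewari, 2015). Take median forecasts with $f_{k+1}=f_k+2^{-k-1}\operatorname{sign}\phi_k$. Then $f_k\le f_{n+1}$ exactly when $\phi_k>0$, so $\mathbf U_n(f_{n+1})$ grows like $\sqrt n/4$. One must therefore restrict the forecasts or modify the statistic. We do each in turn.

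## 3 Methodology and main results

### 3.1 The error in the uniform central limit theorem

We make three assumptions, stated precisely in Appendix A:

1. hypothesis (1) holds;
2. the $\phi_k$ have moments of some order $q\in(2,\infty]$;
3. given the information some fixed number of steps earlier, the forecast is not concentrated on very short intervals.

Theorem 1 then provides, for every $n\ge2$ and every continuous $G$, a Wiener process $W$ with
$$
\mathbb E\sup_\zeta\big|\mathbf U_n(\zeta)-W(G(\zeta))\big|
\le C\Big(\sqrt{\Delta_n\log(2+1/\Delta_n)}+n^{1/q-1/2}\log^3n\Big). \tag{3}
$$
For stationary ergodic data and $G=\mathbb EG_n$ we have $\Delta_n\to0$, and Bröcker's theorem follows (Section A.6). If the forecasts take finitely many values and the $\phi_k$ are bounded, as for probabilities from an ensemble, the third assumption is not needed (Theorem 2).

The proof has two parts. First we move variance between neighbouring forecast values, using only past information, until the profile is exactly $G$. The variance moved across any threshold is at most twice $\sup|G_n-G|$. Then we replace the deviations by normal variables, going backwards in time, in such a way that each replacement mainly affects nearby thresholds.

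### 3.2 A test that needs only reliability

For probability and quantile forecasts the variances (2) are known, so a version of the first part can be carried out on the data. Fix $T\ge2$ and put $J=\lceil\log_2T\rceil$. We use the data up to
$$
N=\min\{n:\sigma_1^2+\dots+\sigma_n^2\ge T\}.
$$
For quantile forecasts $N$ is deterministic. Stopping at a fixed total variance to obtain uniform normality is the device of Lai and Siegmund (1983).

Every dyadic interval $I=(i2^{-j},(i+1)2^{-j}]\subset(0,1]$ of depth $j\le J$ carries a *load*, initially zero. It is *full* once its load is at least $T|I|$. For $k=1,\dots,N$:

1. Compute the sequential rank $x_k=G_k(f_k)/G_k(\infty)$, with $0/0=1$.
2. Start at $(0,1]$ and pass $J$ times to one half of the current interval. Choose the left half if $x_k$ is at most the midpoint, and the right half otherwise. If the chosen half is full, take the other one.
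3. Let $\rho_k$ be the right endpoint of the last interval, and add $\sigma_k^2$ to the load of every interval visited.

An interval that is not full has a half that is not full, so no full interval is ever entered. The test statistic is
$$
\tilde\tau_T=\sup_{t\in[0,1]}|\tilde{\mathbf V}_T(t)|,
\qquad
\tilde{\mathbf V}_T(t)=\frac1{\sqrt T}\sum_{k=1}^N\phi_k\mathbf 1\{\rho_k\le t\}.
$$
The $p$-value is $1-\mathscr K(\tilde\tau_T)$, where $\mathscr K$ is the distribution function of $\sup_{[0,1]}|W|$. By Theorem 3,
$$
\sup_x\big|\mathbb P(\tilde\tau_T\le x)-\mathscr K(x)\big|\le C\,T^{-1/2}\log^3T \tag{4}
$$
with an absolute constant, for every reliable system with $N<\infty$. This includes the bisection example. Tests based on e-values are also valid without stationarity (Arnold, Henzi and Ziegel, 2023). They bound the size from above, whereas (4) gives the whole null distribution.

## 4 Examples

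### 4.1 The AR process

The Gaussian autoregressive examples of Bröcker (2020) satisfy our assumptions, because the conditional moments of $\phi_k$ are bounded and the transition density relative to the stationary law is square integrable (see Section A.6).

Take $G=\mathbb EG_n$. The maximal correlations decay geometrically, so the increments over any interval $I$ satisfy $\operatorname{Var}G_n(I)\le CG(I)/n$. Among $2^j$ disjoint intervals of equal $G$-mass, the largest value of $|G_n(I)-G(I)|$ therefore has mean at most $C/\sqrt n$. Summing over $j\le\log_2n$ and using monotonicity gives $\Delta_n\le Cn^{-1/2}\log n$. The error in (3) is thus $O(n^{-1/4}\log n)$. We do not claim that this is the true rate for this particular process.

### 4.2 The first term is sharp

Let $2\le m\le\sqrt n$, and cut $(0,1]$ into $2m$ equal cells. Let $\chi_k\in\{0,1\}$ be a stationary Markov chain that changes state with probability $1/(4n)$ per step. Given this chain, draw the $f_k$ independently and uniformly from the cells of parity $\chi_k$. Let $Y_k-f_k$ be independent standard normal noise, and regard $f_k$ as a median forecast.

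This system is reliable, stationary and ergodic, and the conditional densities of the forecasts are at most $2$. Take $G(\zeta)=\zeta/4$. Given the chain, the distribution function of each $f_k$ is within $1/m$ of the uniform one. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each parity, gives
$$
\Delta_n\le C(m^{-1}+n^{-1/2})\le 2C/m .
$$

With probability at least $3/4$ the chain does not move during the $n$ steps. Then $\mathbf U_n$ has zero increment over all cells of one parity. On the other hand, for a small absolute $c>0$, with probability at least $1/2$ both parities contain a cell over which $W\circ G$ changes by more than $2c\sqrt{\log m/m}$. Hence, for every joint construction of the data and $W$,
$$
\mathbb P\Big(\sup|\mathbf U_n-W\circ G|\ge c\sqrt{\log m/m}\Big)\ge\tfrac14 .
$$
So the first term of (3) cannot be improved, even under Bröcker's assumptions.

### 4.3 The second term is sharp up to the logarithm

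Cut $(0,1]$ into $n$ equal slots, and draw $f_1,\dots,f_n$ uniformly from distinct slots taken in random order. Independently, let the $\phi_k$ be independent and symmetric, with $|\phi_k|=n^{1/q}$ with probability $1/n$ and $|\phi_k|=1$ otherwise. For $G(\zeta)=\zeta\,\mathbb E\phi_1^2$ we have $\Delta_n\le2/n$.

Given the earlier forecasts, $f_k$ lies in an interval $I$ with probability at most
$$
\min\Big(1,\frac{n|I|}{n-k+1}\Big)\le\Big(\frac{n|I|}{n-k+1}\Big)^{1/2}.
$$
Thus Assumption 1 below holds with $r=2$, $\eta=1/2$ and $K=4$. With probability at least $1-1/e$, the process $\mathbf U_n$ has a jump of size $n^{1/q-1/2}$. Its distance from any continuous function is then at least half that size.

Cutting only the even cells of Section 4.2 into $n$ slots of equal measure, and drawing the forecasts in the same way, extends the lower bound of that section to all $m\le n$.

## 5 Power considerations

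We now compare the test of Section 3.2 with the original one. Suppose that the pairs $(Y_k,f_k)$ are stationary and ergodic and that $f_1$ has a continuous distribution. Reliability is not assumed, and $\sigma_k^2$ now denotes the expression in (2). Put
$$
\gamma=\mathbb E\sigma_1^2,\qquad F(\zeta)=\gamma^{-1}\mathbb E\big(\sigma_1^2\mathbf 1\{f_1\le\zeta\}\big).
$$
We claim that for every $\zeta$, almost surely as $T\to\infty$,
$$
\frac1T\sum_{k=1}^N\big|\mathbf 1\{\rho_k\le F(\zeta)\}-\mathbf 1\{f_k\le\zeta\}\big|\to0. \tag{5}
$$

The variable $F(f_1)$ is uniform under the measure $\gamma^{-1}\sigma_1^2\,d\mathbb P$, which is equivalent to $\mathbb P$. So it has no atoms, and the events $\{f_1\le\zeta\}$ and $\{F(f_1)\le F(\zeta)\}$ agree almost surely. The ergodic theorem and monotonicity give $N/T\to1/\gamma$ and $x_k-F(f_k)\to0$. Consequently, for every dyadic interval $I$,
$$
\frac1n\sum_{k\le n}\sigma_k^2\mathbf 1\{x_k\in I\}\to\gamma|I| .
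$$

Fix $j$ and $\varepsilon\in(0,1)$. For large $T$, every $I$ of depth at most $j$ satisfies $\sum_{k\le(1-\varepsilon)N}\sigma_k^2\mathbf 1\{x_k\in I\}<T|I|$. By induction on $k$, none of these intervals fills up by time $(1-\varepsilon)N$, and $|\rho_k-x_k|\le2^{-j}$ until then. The upper limit in (5) is therefore at most
$$
\gamma^{-1}\big(\varepsilon+\mathbb P(|F(f_1)-F(\zeta)|\le2^{1-j})\big),
$$
which can be made arbitrarily small. This proves (5).

Under (1), orthogonality of martingale differences, (5) and bounded convergence give
$$
\mathbb E\Big(\tilde{\mathbf V}_T(F(\zeta))-\frac1{\sqrt T}\sum_{k\le N}\phi_k\mathbf 1\{f_k\le\zeta\}\Big)^2\to0 .
$$
So at each threshold the new process agrees asymptotically with the original one.

Whether or not (1) holds, (5) gives
$$
T^{-1/2}\tilde{\mathbf V}_T(F(\zeta))\to\gamma^{-1}\mathbb E(\phi_1\mathbf 1\{f_1\le\zeta\})\qquad\text{almost surely.}
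$$
Unless $\mathbb E(\phi_1\mid f_1)=0$, this limit is non-zero for some $\zeta$, and then $\tilde\tau_T\to\infty$. The new test is thus consistent against the alternatives considered by Bröcker.

## 6 Conclusions

Stationarity and ergodicity enter the uniform central limit theorem only by stabilising the variance profile. The price of an unstable profile is Lévy's modulus of continuity evaluated at $\Delta_n$, even when the forecasts react to past errors. When the variances are known, the statistician can stabilise the profile, and the universal null distribution then follows from reliability alone.

We have not determined the best power of the logarithm in the second term of (3). Longer lead times and multivariate forecasts are not covered.

## Appendix A. A uniform central limit theorem with error bounds

Wiener processes are constructed on an extension of the probability space. Let $\mathcal D_j$ be the set of dyadic intervals of depth $j$ in $(0,1]$. A continuous, strictly increasing change of the forecast scale affects neither side of (3), so it suffices that the following holds on some such scale.

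**Assumption 1.** There are $K\ge1$, $q\in(2,\infty]$, $\eta\in(0,1]$ and an integer $r\ge1$ such that:

1. Hypothesis (1) holds.
2. $n^{-1}\sum_{k\le n}\mathbb E|\phi_k|^q\le K$. For $q=\infty$, this means $|\phi_k|\le K$ for all $k$.
3. The forecasts lie in $(0,1]$, and for all $j\ge1$,
$$
\frac1n\sum_{k=1}^n\mathbb E\,\omega_{k,j}\le K2^{-\eta j},
\qquad
\omega_{k,j}:=\max_{I\in\mathcal D_j}\mathbb E\big(\phi_k^2\mathbf 1\{f_k\in I\}\mid\mathcal F_{k-r}\big).
$$

**Theorem 1.** *Let $n\ge2$ and let Assumption 1 hold. Let $G:[0,1]\to[0,K]$ be continuous and non-decreasing, with $G(0)=0$. Then there is a Wiener process $W$ for which (3) holds, with $C$ depending only on $K,q,\eta,r$.*

**Theorem 2.** *Assume only (1) and $|\phi_k|\le\beta\sqrt n$. Let $\zeta_1<\dots<\zeta_m$ with $m\ge2$, and let $G\ge0$ be non-decreasing. Put*
$$
\delta_n=\max_i|G_n(\zeta_i)-G(\zeta_i)|,\qquad
\Lambda=\log m\cdot\log\big(2+G(\zeta_m)/\beta^2\big).
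$$
*For every $p\ge\max(2,\log m)$ there is a Wiener process $W$ such that $R=\max_i|\mathbf U_n(\zeta_i)-W(G(\zeta_i))|$ satisfies, with an absolute constant $C$,*
$$
\mathbb ER\le C\big(\sqrt{p\,\mathbb E\delta_n}+p\beta\Lambda\big), \tag{6}
$$
$$
\mathbb P\big(R>C(\sqrt{p\delta}+p\beta\Lambda),\ \delta_n\le\delta\big)\le2e^{-p}\qquad\text{for all }\delta>0. \tag{7}
$$

**Theorem 3.** *Consider probability or quantile forecasts satisfying (1), with $N<\infty$ almost surely. There is a Wiener process $W$ such that*
$$
\mathbb P\Big(\sup_{t\in[0,1]}|\tilde{\mathbf V}_T(t)-W(t)|>CT^{-1/2}\log^3T\Big)\le4/T,
$$
*and (4) holds. The constants are absolute.*

We prove Theorem 2 in Sections A.1–A.3 and then deduce the other two. Two standard facts will be used.

*An exponential inequality* (compare Freedman, 1975). Let $M_1,\dots,M_m$ be terminal values of martingales started at zero, with increments bounded by $b$. Suppose that for each of them the sum of the conditional variances is at most a random variable $V$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
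$$
\mathbb E\exp\big(t\max_i|M_i|-t^2V\big)\le2m\qquad(0<t\le1/b). \tag{8}
$$
Jensen's inequality, with $1/t=b+\sqrt{\mathbb EV/\log2m}$, gives
$$
\mathbb E\max_i|M_i|\le2\sqrt{\mathbb EV\log2m}+b\log2m. \tag{9}
$$

*Filtering.* Let $\xi$ be bounded with law $\mu$, and put $Z(u)=u\xi+B(u)$ for an independent Wiener process $B$. By Bayes' formula, the law of $\xi$ given the path of $Z$ up to time $u$ is proportional to
$$
e^{xZ(u)-ux^2/2}\,\mu(dx). \tag{10}
$$
Its mean $a(u)$ and its second moment are bounded continuous martingales. They converge to $\xi$ and $\xi^2$, because $Z(u)/u\to\xi$. By Lévy's characterisation, the innovation $Z(u)-\int_0^ua(v)\,dv$ is a Wiener process.

### A.1 Making the variance profile exact

Orthogonal martingales run up to prescribed variances behave like independent ones; for continuous martingales this is the theorem of Knight (1971). We reach prescribed variances by a fluid version of the parking rule of Konheim and Weiss (1966).

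Put $\xi_k=n^{-1/2}\phi_k\mathbf 1\{f_k\le\zeta_m\}$ and $s_k=\mathbb E(\xi_k^2\mid\mathcal F_{k-1})$. Let $b_k$ be the least $i$ with $f_k\le\zeta_i$, or $m$ if there is none. Set
$$
g_i=G(\zeta_i)-G(\zeta_{i-1}),\qquad \nu_i=G_n(\zeta_i)-G(\zeta_i),
$$
with the conventions $G(\zeta_0)=\nu_0=0$. Bin $i\le m$ has capacity $g_i$, and bin $m+1$ has infinite capacity.

At time $k$, pour the amount $s_k$ into bin $b_k$. Whatever does not fit passes to the next bin on the right, and so on. Let $s_{k,i}$ be the amount that stays in bin $i$. It is $\mathcal F_{k-1}$-measurable.

The total amount $o_i$ that passes from bin $i$ to bin $i+1$ satisfies $o_0=0$ and $o_i=(o_{i-1}+\nu_i-\nu_{i-1})_+$. Hence
$$
o_i=\nu_i-\min_{0\le l\le i}\nu_l\le2\delta_n. \tag{11}
$$
The capacity left unused in bins $1,\dots,i$ is
$$
G(\zeta_i)-\big(G_n(\zeta_i)-o_i\big)=-\min_{0\le l\le i}\nu_l\le\delta_n. \tag{12}
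$$

Next we split $\xi_k$ into martingale differences with conditional variances exactly $s_{k,i}$. Take independent Wiener processes $B_k$, independent of $\mathcal F_n$, and adjoin $B_1,\dots,B_k$ to $\mathcal F_k$. Between times $k-1$ and $k$, reveal $u\xi_k+B_k(u)$ as $u$ runs from $0$ to $\infty$. Let $a(u)$ and $v(u)$ be the conditional mean and variance of $\xi_k$. By the filtering facts, $v$ is continuous on $[0,\infty]$, with $v(0)=s_k$ and $v(\infty)=0$.

For $0\le i\le m$, let $u_i\in[0,\infty]$ be the first time that $v$ equals $s_k-s_{k,1}-\dots-s_{k,i}$. Put $u_{m+1}=\infty$. These stopping times are non-decreasing. The pieces
$$
\xi_{k,i}=a(u_i)-a(u_{i-1}),\qquad i=1,\dots,m+1,
$$
add up to $\xi_k$ and are bounded by $2\beta$. Both $a$ and $a^2+v$ are bounded martingales. By optional sampling, the pieces are martingale differences with conditional variances $v(u_{i-1})-v(u_i)=s_{k,i}$. Assign $\xi_{k,i}$ to bin $i$.

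After time $n$, append $\lceil g_i/\beta^2\rceil$ further pieces to each bin $i\le m$. They have fresh independent signs and a common size, at most $\beta$, chosen to use up the remaining capacity. We now have one finite martingale difference sequence in which the conditional variances assigned to bin $i$ add up to exactly $g_i$.

Let $S(i)$ be the sum of the pieces in bins $1,\dots,i$. Then $\mathbf U_n(\zeta_i)-S(i)$ is the sum of the $\xi_{k,l}$ with $b_k\le i<l$, minus the appended pieces in bins $1,\dots,i$. This is a predictable selection of pieces. By (11) and (12), its conditional variances add up to at most $3\delta_n$. Therefore
$$
R_1:=\max_i|\mathbf U_n(\zeta_i)-S(i)|\quad\text{obeys (8) and (9) with }b=2\beta,\ V=3\delta_n. \tag{13}
$$

### A.2 Replacing one deviation by a normal variable

The next lemma uses the filter (10), known in this context as stochastic localisation. For its use in central limit theorems, see Eldan, Mikulincer and Zhai (2020).

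**Lemma 1.** *Let $|\xi|\le1$ have law $\mu$, mean zero and variance $s$. Put $X(t)=\xi+B(t)$, where $B$ is an independent Wiener process. There is a measurable function $X'$ of $(\mu,X)$ which is a centred Gaussian process on $(0,\infty)$ with covariance $s+t\wedge t'$, and which satisfies*
$$
\|X'(t)-X(t)\|_p\le Cps/t\qquad\text{whenever }t\ge p\ge2 .
$$

*Proof.* By time inversion, $Z(u)=uX(1/u)$ equals $u\xi$ plus an independent Wiener process. Let $\hat B$ be its innovation, and solve
$$
dZ'=\frac{sZ'}{1+su}\,du+d\hat B,\qquad Z'(0)=0 .
$$
Then $Z'(u)=(1+su)\int_0^u(1+sv)^{-1}d\hat B(v)$ has covariance $u\wedge u'+suu'$. So $X'(t)=tZ'(1/t)$ has the required law. Subtracting the equations for $Z$ and $Z'$ gives, for $u\le1$,
$$
|Z(u)-Z'(u)|\le2\int_0^u|d(v)|\,dv,\qquad d(u):=a(u)-\frac{sZ(u)}{1+su}. \tag{14}
$$

Let $u\le1$, and write $z=Z(u)$ and $\theta=(z^2+u)e^{|z|}$. For $|x|\le1$,
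$$
e^{xz-ux^2/2}=1+xz+O(x^2\theta).
$$
The measure (10) therefore has mass $1+O(s\theta)$ and first moment $sz+O(s\theta)$. Its mass is also at least $e^{-1/2}$, by Jensen's inequality. Hence $|a(u)-sz|\le Cs\theta(1+|z|)$, and so
$$
|d(u)|\le Cs(z^2+u)e^{2|z|}.
$$
For $u\le1/p$, Gaussian moment bounds give $\|Z(u)^2+u\|_{2p}\le Cpu$ and $\|e^{2|Z(u)|}\|_{2p}\le C$. Thus $\|d(u)\|_p\le Cspu$. By (14), $\|Z(u)-Z'(u)\|_p\le Cspu^2$. Now take $u=1/t$ and multiply by $t$. ∎

### A.3 Approximation when the profile is exact

The dyadic blocks below come from Komlós, Major and Tusnády. Smoothing with the variance still to come is the method of Bolthausen (1982), and Zhai (2018) accumulates transport costs one summand at a time. Here the costs are accumulated separately for each block, and this is what permits an adaptive order.

**Lemma 2.** *Let $\xi_1,\dots,\xi_L$ be martingale differences for a filtration $(\mathcal G_k)$, with $|\xi_k|\le1$ and conditional variances $s_k$. Let $b_k\in\{1,\dots,2^J\}$ be $\mathcal G_{k-1}$-measurable. Suppose that $\sum_ks_k\mathbf 1\{b_k=i\}=g_i$ is deterministic for each $i$, and put $\Gamma=\sum_ig_i$. For every $p\ge2$ there are independent $z_i\sim\mathscr N(0,g_i)$ such that, for all $i$,*
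$$
\Big\|\sum_k\xi_k\mathbf 1\{b_k\le i\}-\sum_{l\le i}z_l\Big\|_p\le Cp(J+1)\log(2+\Gamma).
$$

*Proof.* Let $\mathcal T$ be the binary tree of dyadic blocks of $\{1,\dots,2^J\}$. For $x\in\mathbb R^{2^J}$, write $x(I)=\sum_{i\in I}x_i$ and $\Psi x=(x(I))_{I\in\mathcal T}$. Let $e_b$ denote the $b$th unit vector.

For $y\in\mathbb R^{\mathcal T}$, let $\ell_i(y)$ be the sum of $y_I$ over the maximal blocks contained in $\{1,\dots,i\}$. There are at most $J+1$ such blocks, and $\ell_i(\Psi x)=x_1+\dots+x_i$. Let $\mathcal T_i$ consist of the root and the $2J$ blocks whose parent contains $i$.

Put $\kappa=\sqrt{p(J+1)}$. For a non-negative vector $c$, let $\Pi_c$ be the law of $\Psi x+\kappa\epsilon$, where all $x_i\sim\mathscr N(0,c_i)$ and $\epsilon_I\sim\mathscr N(0,1)$ are independent.

*One step.* Fix $c$, a bin $b$, and a law $\mu$ as in Lemma 1. Let $I_0\supset\dots\supset I_J=\{b\}$ be the blocks containing $b$, and put $I_j'=I_{j-1}\setminus I_j$. Let $w_j$ be the probability vector on $I_j'$ proportional to $c$, chosen uniform if $c(I_j')=0$. Define
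$$
\Theta(y_0,\dots,y_J)=y_Je_b+\sum_{j=1}^J(y_{j-1}-y_j)w_j .
$$
The entries of $\Theta(y)$ in $I_j$ add up to $y_j$, and $\Theta(1,\dots,1)=e_b$.

Let $\bar\epsilon$ be the average of $\epsilon_{I_0},\dots,\epsilon_{I_J}$, so that $\kappa\bar\epsilon$ has variance $p$. With $y_j=\kappa\bar\epsilon+x(I_j)$ we have
$$
\Psi x+\kappa\epsilon=\Psi\Theta(y)+Q^\perp,\qquad
Q^\perp=\Psi\Big(x-x_be_b-\sum_jx(I_j')w_j\Big)+\kappa(\epsilon-\bar\epsilon\,\Psi e_b).
$$
The vectors $y$ and $Q^\perp$ are jointly Gaussian and uncorrelated, hence independent. Moreover, $y$ is distributed as $(B(t_j))_j$, where $t_j=p+c(I_j)$.

Now take $\xi,B,X,X'$ from Lemma 1, independent of $Q^\perp$, and set
$$
Q=\Psi\Theta\big((B(t_j))_j\big)+Q^\perp,\qquad
Q'=\Psi\Theta\big((X'(t_j))_j\big)+Q^\perp .
$$
Then $(\xi,Q)$ has law $\mu\otimes\Pi_c$. Since $X'$ is distributed as $B$ plus an independent $\mathscr N(0,s)$ variable, $Q'$ has law $\Pi_{c+se_b}$. Put $D_{I_j}=X'(t_j)-X(t_j)$, and $D_I=0$ for blocks not containing $b$. Then
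$$
Q'-Q-\xi\Psi e_b=\Psi\Theta\big((D_{I_j})_j\big),\qquad
\|D_I\|_p\le Cp\,\frac{s\,\mathbf 1\{b\in I\}}{p+c(I)}. \tag{15}
$$

Given $i$, define $h$ by $i\in I_h'$, or put $h=J$ if $i=b$. The block $I_h$ is either contained in $\{1,\dots,i\}$ or disjoint from it, and $I_0,\dots,I_h$ belong to $\mathcal T_i$. Therefore
$$
|\ell_i(Q'-Q-\xi\Psi e_b)|
\le|D_{I_h}|+\sum_{j=1}^h|D_{I_{j-1}}-D_{I_j}|
\le2\sum_{I\in\mathcal T_i}|D_I|. \tag{16}
$$

*Iteration.* Let $c_k=g-\sum_{l\le k}s_le_{b_l}$. This vector is non-negative and $\mathcal G_{k-1}$-measurable, with $c_0=g$ and $c_L=0$. Let $\mu_k$ be the conditional law of $\xi_k$ given $\mathcal G_{k-1}$. Draw $Q_L\sim\Pi_0$ independently of $\mathcal G_L$.

Suppose that $Q_k$ has conditional law $\Pi_{c_k}$ given $\mathcal G_k$. Since $c_k$ is $\mathcal G_{k-1}$-measurable, the pair $(\xi_k,Q_k)$ has conditional law $\mu_k\otimes\Pi_{c_k}$ given $\mathcal G_{k-1}$. The one-step construction is measurable in $(c,b,\mu)$. Use it with parameters $(c_k,b_k,\mu_k)$ and, with fresh randomness, draw $(Q_{k-1},(D_{k,I})_I)$ from the conditional law of $(Q',(D_I)_I)$ given $(\xi,Q)=(\xi_k,Q_k)$. Then $Q_{k-1}$ has conditional law $\Pi_{c_{k-1}}$ given $\mathcal G_{k-1}$, and (15) and (16) hold conditionally on $\mathcal G_{k-1}$.

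At the end, $Q_0$ has law $\Pi_g$. On a further extension we can write $Q_0=\Psi z+\kappa\epsilon$, with $z$ as in the statement and $\epsilon$ standard normal. Summing (16) over $k$ gives
$$
\Big|\sum_k\xi_k\mathbf 1\{b_k\le i\}-\sum_{l\le i}z_l\Big|
\le|\ell_i(Q_L)|+|\ell_i(\kappa\epsilon)|+2\sum_{I\in\mathcal T_i}\sum_k|D_{k,I}|. \tag{17}
$$
Each of the first two terms has $L^p$ norm at most $\sqrt p\,\kappa\sqrt{J+1}=p(J+1)$.

Fix $I$ and put $\pi_k=s_k\mathbf 1\{b_k\in I\}/(p+c_k(I))$. Since $s_k\le1$, whatever the order in which the bins are visited,
$$
\sum_k\pi_k\le2\sum_k\frac{c_{k-1}(I)-c_k(I)}{p+c_{k-1}(I)}\le2\log(2+\Gamma)=:A .
$$
By (15), $\mathbb E(|D_{k,I}|^p\mid\mathcal G_{k-1})\le(Cp\,\pi_k)^p$. Hölder's inequality, applied to the terms with $\pi_k>0$, gives
$$
\mathbb E\Big(\sum_k|D_{k,I}|\Big)^p\le A^{p-1}\,\mathbb E\sum_k\pi_k^{1-p}|D_{k,I}|^p\le(CpA)^p .
$$
As $\mathcal T_i$ has $2J+1$ elements, (17) proves the lemma. ∎

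*Proof of Theorem 2.* Take the pieces of Section A.1, replace those in bin $m+1$ by zero, and divide by $2\beta$. Add empty bins so that the number of bins is a power of two below $2m$. Apply Lemma 2, scale back, and interpolate the partial sums of the $z_i$ by independent Brownian bridges to obtain $W$. Since $m^{1/p}\le e$,
$$
R_2:=\max_{i\le m}|S(i)-W(G(\zeta_i))|\quad\text{satisfies}\quad\|R_2\|_p\le Cp\beta\Lambda .
$$
We have $R\le R_1+R_2$, so (6) follows from (13).

For (7), Markov's inequality gives $\mathbb P(R_2>e\|R_2\|_p)\le e^{-p}$. Inequality (8) with $1/t=2\beta+\sqrt{\delta/p}$ gives
$$
\mathbb P\big(R_1>3t\delta+3p/t,\ \delta_n\le\delta\big)\le2me^{-3p}\le e^{-p}.
$$
Finally, $3t\delta+3p/t\le6\sqrt{p\delta}+6p\beta$. ∎

### A.4 Proof of Theorem 1

Put $\varepsilon=n^{1/q-1/2}$. Constants may now depend on $K,q,\eta,r$.

*Truncation.* If $q<\infty$, replace $\phi_k$ by $\phi_k\mathbf 1\{|\phi_k|\le n^{1/q}\}$ minus its conditional mean given $\mathcal F_{k-1}$. In expected supremum norm, this changes $\mathbf U_n$ by at most $2K\varepsilon$ and $G_n$ by at most $2K\varepsilon^2$. The conditional variances do not increase, so Assumption 1.3 persists. We may thus assume
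$$
|\phi_k|\le\beta\sqrt n\ \text{ with }\ \beta=2K\varepsilon,\qquad
\mathbb E\sup|G_n-G|\le\Delta_n+2K\varepsilon^2,
$$
where $\Delta_n$ keeps its original value.

*Oscillation.* Let $[\zeta]_J$ be $\zeta$ rounded down to a multiple of $2^{-J}$. We claim that for all $J\ge1$,
$$
\mathbb E\sup_\zeta|\mathbf U_n(\zeta)-\mathbf U_n([\zeta]_J)|\le C\big(2^{-\eta J/3}+\varepsilon\log^2n\big). \tag{18}
$$
It suffices to treat the indices $k$ in one residue class modulo $r$. Along that class, the variables $n^{-1/2}\phi_k\mathbf 1\{f_k\in I\}$ are martingale differences. For $I\in\mathcal D_j$, their conditional variances are at most $\omega_{k,j}/n$. By (9), the largest absolute increment over an interval of $\mathcal D_j$ has mean at most
$$
C\big(\sqrt j\,2^{-\eta j/2}+j\varepsilon\big).
$$
Sum this over $J<j\le J^*:=\lceil3\eta^{-1}\log_2n\rceil$. The result is bounded by the right side of (18).

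It remains to bound the oscillation within the intervals of $\mathcal D_{J^*}$. The first visit to such an interval contributes at most $\beta$. Let $A_k$ be the event that $f_k$ falls in an interval already visited by the residue class. There are at most $n$ such intervals, and they are known at time $k-r$. Hence $\mathbb E\phi_k^2\mathbf 1_{A_k}\le n\,\mathbb E\omega_{k,J^*}$. By the Cauchy–Schwarz inequality, all repeat visits together contribute, in expectation, at most
$$
\frac1{\sqrt n}\sum_k\mathbb E|\phi_k|\mathbf 1_{A_k}\le n\big(K2^{-\eta J^*}\big)^{1/2}\le\sqrt{K/n}.
$$
This proves (18).

*Choice of grid.* Let $J\ge1$ be minimal with $2^{-\eta J/3}\le\max(\Delta_n,1/n)^{1/2}$. Then
$$
J\le C\log(2+1/\Delta_n)\qquad\text{and}\qquad J\le C\log n .
$$
Form a grid from the multiples of $2^{-J}$ in $(0,1]$ and at most $2^J$ further points, chosen so that $G$ increases by at most $K2^{-J}$ over each grid cell. By (6) with $p=J+1$, the expected error on this grid is at most
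$$
C\big(\sqrt{J\Delta_n}+\varepsilon\log^3n\big).
$$
Rounding $\zeta$ down to the grid, or to zero, changes $\mathbf U_n$ by at most twice the supremum in (18). It changes $W\circ G$ by at most $C\sqrt{J2^{-J}}\le C2^{-\eta J/3}$ in expected supremum norm. Adding these bounds gives (3). ∎

### A.5 Proof of Theorem 3

Both $\rho_k$ and the event $\{k\le N\}$ are $\mathcal F_{k-1}$-measurable; put $\rho_k=1$ for $k>N$. No full interval is entered and $\sigma_k^2\le1/4$, so the final load of every interval $I$ is at most $T|I|+1/4$. The final load of $(0,1]$ is at least $T$.

If $t$ is a multiple of $2^{-J}$, each of $(0,t]$ and $(t,1]$ is a disjoint union of at most $J$ dyadic intervals. Applying the load bound to both gives
$$
\Big|\frac1T\sum_{k\le N}\sigma_k^2\mathbf 1\{\rho_k\le t\}-t\Big|\le\frac JT .
$$

Choose $n$ with $\mathbb P(N>n)\le1/T$. Apply (7) to the forecasts $\rho_k$ and the deviations $\sqrt{n/T}\,\phi_k\mathbf 1\{k\le N\}$, with
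$$
\zeta_i=i2^{-J},\quad G(t)=t,\quad\beta=T^{-1/2},\quad\delta=J/T,\quad p=J+1 .
$$
Outside an event of probability $3/T$, the error on the grid is at most $CT^{-1/2}\log^3T$. Between grid points $\tilde{\mathbf V}_T$ is constant. Outside an event of probability $1/T$, the process $W$ oscillates by at most $C\sqrt{\log T/T}$ over every grid cell. This proves the first assertion. Inequality (4) follows because $\mathscr K$ has a bounded density, as its explicit form shows (Erdős and Kac, 1946). ∎

### A.6 Recovering the stationary ergodic case

Bröcker (2020) assumes that $f_1$ has a conditional density $h(x,\omega)$, given $\mathcal F_{-1}$, with respect to an atomless measure $\lambda$. He also assumes that $\mathbb E|\phi_1|^q$ and $\mathbb E(|\phi_1|^qh(f_1))$ are finite for some $q>4$. We verify Assumption 1.3 with $r=2$.

Suppose first that $\lambda$ is finite. Rescale the forecasts by the normalised distribution function of $\lambda+\mathscr N(0,1)$, so that $\lambda(I)\le C|I|$. Splitting according to whether $h(f_1)>t$ gives
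$$
\omega_{1,j}\le\mathbb E\big(\phi_1^2\mathbf 1\{h(f_1)>t\}\mid\mathcal F_{-1}\big)
+\big(Ct2^{-j}\,\mathbb E(\phi_1^4\mid\mathcal F_{-1})\big)^{1/2}.
$$
The variable $\phi_1^2h(f_1)^{2/q}$ is integrable. Taking $t=2^{j/2}$ yields $\mathbb E\omega_{1,j}\le C2^{-j/q}$.

For infinite $\lambda$, we read his hypothesis as including the bound on which his proof relies, namely
$$
\int w\,d\lambda<\infty,\qquad w(x)^2=\mathbb E\big[\mathbb E(\phi_1^4\mid f_1=x,\mathcal F_{-1})\,h(x)^2\big].
$$
Rescale as before, with $w\,d\lambda$ in place of $\lambda$. By Minkowski's inequality, each of the $2^j$ variables in the maximum defining $\omega_{1,j}$ has $L^2$ norm at most $C2^{-j}$. Hence $\mathbb E\omega_{1,j}\le C2^{-j/2}$.

In both cases $G(\zeta)=\mathbb E(\phi_1^2\mathbf 1\{f_1\le\zeta\})$ is continuous. The ergodic theorem gives $G_n(\zeta)\to G(\zeta)$ in $L^1$ for each $\zeta\in[0,1]$, and monotonicity then gives $\Delta_n\to0$. By (3), $\mathbf U_n$ converges in distribution to $W\circ G$ in the uniform topology.

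## References

Arnold, S., Henzi, A. and Ziegel, J. F. (2023). Sequentially valid tests for forecast calibration. *Ann. Appl. Stat.* 17.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.

Bröcker, J. (2020). Uniform reliability tests for forecasting systems with small lead time. arXiv:2012.04421.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.* 53; arXiv:2210.00362.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Erdős, P. and Kac, M. (1946). On certain limit theorems of the theory of probability. *Bull. Amer. Math. Soc.* 52.

Escanciano, J. C. (2007). Weak convergence of non-stationary multivariate marked processes with applications to martingale testing. *J. Multivariate Anal.* 98.

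Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Knight, F. B. (1971). A reduction of continuous square-integrable martingales to Brownian motion. *Lecture Notes in Math.* 190.

Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32 and 34.

Konheim, A. G. and Weiss, B. (1966). An occupancy discipline and applications. *SIAM J. Appl. Math.* 14.

Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. *Ann. Statist.* 27.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* 11.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.

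Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.
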